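# On depth-based classification with an adaptive choice of symmetric monotone contours

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L_p$ depth classifier matches its contours to the data by learning a single exponent. We determine the cost, in high dimension, of learning the whole shape of the contours. Suppose that, after an unknown affine transformation, each of two class densities on $\mathbb R^d$ is invariant under permutations and sign changes of the coordinates, and is non-increasing in their absolute values. No convexity is assumed. Suppose also that the log-density has mean absolute deviation at most $d^3$, and that the expected logarithm of the ratio of the largest to the smallest absolute coordinate is at most $\Lambda$, where $\Lambda\ge 10\log d$. For all sample sizes $2\le n\le e^d$, we prove that the minimax excess misclassification rate is
$$\min\{1,\ \Lambda\sqrt d/(\log n)^{3/2}\}$$
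up to absolute constants. The same holds for density estimation in $L_1$. We also consider densities that are monotone functions of all the $L_p$ depths, $1\le p\le\infty$, under the same condition on the log-density. For these, the logarithm of the sample size needed for a small fixed excess error is of exact order $(\log d)^3$.

**Keywords :** Bayes risk, block decreasing density, data depth, exchangeability, Hermite expansion, $l_p$-symmetry, metric entropy, minimax rate.

## 1 Introduction

Depth-based classifiers compare how central an observation is in each of the competing populations (see, e.g., Ghosh and Chaudhuri, 2005; Li, Cuesta-Albertos and Liu, 2012). The usual proofs of their Bayes risk consistency need each density to be a function of the depth. For the classical depths (see, e.g., Zuo and Serfling, 2000), this holds under elliptic symmetry, but it can fail in simple non-elliptic models (see Dutta, Ghosh and Chaudhuri, 2011). Dutta and Ghosh (2011, 2016) therefore let the data choose the depth. They considered densities of the form $\psi(\|A(x-\mu)\|_p)$, estimated $p$, and studied the consistency of the resulting classifier for $p\ge1$ in fixed dimension. The case $p<1$ was examined by simulation. Since only $\psi$ is estimated nonparametrically, their method needs no multivariate smoothing.

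This raises the question of how much more of the geometry can be learned before the curse of dimensionality returns. All $l_p$ balls, convex or not, have two properties in common. They are invariant under permutations and sign changes, and a point stays inside when its coordinates are moved towards zero. So one may allow all contours with these two properties. A more modest option is to keep the $L_p$ depths but use all values of $p$ together, in the spirit of classifiers that combine several depths (see, e.g., Cuesta-Albertos, Febrero-Bande and Oviedo de la Fuente, 2017).

Earlier results do not settle either case. For log-concave densities with homothetic contours, Xu and Samworth (2019) obtained dimension-free rates when the contour is known. Their rates for an unknown contour have exponents of order $1/d$. Learning a general convex body needs superpolynomially many observations (Goyal and Rademacher, 2009). For bounded densities on a cube that decrease in each coordinate, the minimax $L_1$ rate in fixed dimension is $n^{-1/(d+2)}$ (Biau and Devroye, 2003; see also Gao and Wellner, 2007). Symmetry is known to help in kernel regression (see, e.g., Bietti, Venturi and Bruna, 2021). Rudelson (2014) also showed that symmetric convex bodies form a small class at constant Banach–Mazur distance. However, an approximation in volume requires the boundary to be known with relative accuracy of order $1/d$.

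In this article, we answer the question for both options, under the moment conditions stated in the abstract. For the first, Theorem 1 gives the minimax risk up to absolute constants, simultaneously in $n\le e^d$, $d$ and $\Lambda$. When $\Lambda=10\log d$, the logarithm of the sample size needed for a small fixed error is of order $d^{1/3}(\log d)^{2/3}$. Without permutation symmetry, it exceeds $d$. For the second option, Theorem 3 shows that it is of order $(\log d)^3$.

The main step is a change of variables. We repeatedly split the gaps between the ordered absolute coordinates into two halves. A symmetric monotone set then becomes a monotone Boolean function of a radius and independent beta variables, and the influences of these variables are bounded by telescoping sums. Bounding the influences of a monotone function by linear correlations is an idea of Bshouty and Tamon (1996). The passage from Gaussian boundary measure to Hermite tails follows Ledoux (1994) and Klivans, O'Donnell and Servedio (2008). All proofs are given in the Appendix.

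## 2 Classification using monotone depths

Throughout, $d\ge2$ and $n\ge 2$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $|G|$ for the volume of a set $G$ and $\#I$ for the cardinality of a finite set $I$.

Let $x_1^*\ge\dots\ge x_d^*$ be the ordered absolute coordinates of $x\in\mathbb R^d$. Write $x\preceq y$ if $x_i^*\le y_i^*$ for all $i$. A measurable set $G$ is called *monotone* if $y\in G$ and $x\preceq y$ imply $x\in G$. The gauge $N$ of a bounded monotone set of positive volume defines the depth $\{1+N(A(x-\mu))\}^{-1}$. For $N=\|\cdot\|_p$, this is the $L_p$ depth.

Let $\mathcal M(d,\Lambda)$ be the class of densities $f$ with the following property. If $X\sim f$, then for some vector $\mu$ and nonsingular matrix $A$, the vector $Y=A(X-\mu)$ has a density $f_0$ such that

- (C1) $f_0(x)\ge f_0(y)$ whenever $x\preceq y$,
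- (C2) $E\log(Y_1^*/Y_d^*)\le\Lambda$,
- (C3) $E|\log f_0(Y)-\kappa|\le d^3$ for some real number $\kappa$.

Different contours of $f_0$ may have different shapes. Conditions (C2) and (C3) limit the number of scales present in the distribution. Section 3 gives examples.

The training sample consists of $n$ independent labelled observations from two classes with arbitrary prior probabilities. The two classes need not share $\mu$, $A$ or $f_0$. For a class $\mathcal F$ of densities, define
$$R_n(\mathcal F)=\inf_{\hat{\mathsf d}}\ \sup\ \{E\,\Delta(\hat{\mathsf d})-\Delta_B\},\qquad L_n(\mathcal F)=\inf_{\hat f}\ \sup_{f\in\mathcal F}E\int|\hat f-f|.$$
Here $\Delta(\hat{\mathsf d})$ is the misclassification rate of the classifier $\hat{\mathsf d}$, and $\Delta_B$ is the Bayes risk. The first supremum is over all priors and all $f_1,f_2\in\mathcal F$. The estimate $\hat f$ is based on $n$ observations from $f$.

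Our classifiers are weighted votes among depth regions. Consider the grid
$$\Gamma=\{e^{j/d^2}: j\in\mathbb Z,\ -3d^4\le j\le d^3\}.$$
A *staircase set* is a union, possibly empty, of sets $\{x:x\preceq v\}$ with $v\in\Gamma^d$. Put $m=2d^5+1$. For a family $\mathcal G$ of staircase sets, let $\mathcal H(\mathcal G)$ consist of the functions
$$x\mapsto\sum_{l=1}^m w_l\,1\{A_l(x-\mu_l)\in G_l\},\qquad w_l\ge0,\quad G_l\in\mathcal G,\quad \det A_l\ne0.$$
Each pair $h_1,h_2\in\mathcal H(\mathcal G)$ gives a rule that chooses class 1 exactly when $h_1(x)>h_2(x)$. Let $\hat{\mathsf d}_{\mathcal G}$ be such a rule with the smallest training error. This collection of rules is affine invariant, and no preliminary estimate of location or scatter is needed.

### 2.1 Adaptation over all symmetric monotone contours

**Theorem 1 :** *Let $\Lambda\ge10\log d$ and $2\le n\le e^d$. Then*
$$c\,\min\Big\{1,\frac{\Lambda\sqrt d}{(\log n)^{3/2}}\Big\}\ \le\ R_n(\mathcal M(d,\Lambda))\ \le\ C\,\min\Big\{1,\frac{\Lambda\sqrt d}{(\log n)^{3/2}}\Big\},$$
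*and the same bounds hold for $L_n(\mathcal M(d,\Lambda))$. The upper bound for $R_n$ is attained by $\hat{\mathsf d}_{\mathcal G}$, for a family $\mathcal G$ that depends only on $n$ and $d$.*

Thus, for $C\Lambda/d\le\varepsilon\le c$, the smallest sample size that gives excess error $\varepsilon$ satisfies
$$\log n\asymp(d\Lambda^2/\varepsilon^2)^{1/3}.$$
The classifier does not need to know $\Lambda$. The lower bound holds even if the priors are equal, $\mu$ and $A$ are known, one population is completely known, and both populations are uniform on bounded monotone sets. So it applies to the smaller model $f_0=\psi(N(\cdot))$, in which only one depth has to be chosen for each class.

Permutation symmetry is essential for this result. If (C1) is weakened to monotonicity in each $|x_i|$, both minimax risks are at least $c$ for all $n\le e^d$ (see the end of the proof of Theorem 1).

The upper bound rests on the following geometric result. For a monotone set $G$ with $0<|G|<\infty$, put
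$$\Lambda(G)=\frac1{|G|}\int_G\log(x_1^*/x_d^*)\,dx .$$
This quantity is unchanged by dilations.

**Theorem 2 :** *For every real $k\in[1,d]$, there is a family $\mathcal G_k$ of staircase sets with $\log\#\mathcal G_k\le Cd^4e^{Ck}$ such that every monotone set $G$ of volume one satisfies*
$$\min_{G'\in\mathcal G_k}|G\,\triangle\,G'|\le C\,\Lambda(G)\sqrt d\,/\,k^{3/2}.$$

### 2.2 Adaptation over all combinations of $L_p$ depths

Write $x\preceq_L y$ if $\|x\|_p\le\|y\|_p$ for every $p\in[1,\infty]$. This order also occurs in the study of catalytic majorization (see Aubrun and Nechita, 2008). Define $\mathcal L(d)$ in the same way as $\mathcal M(d,\Lambda)$, with $\preceq_L$ in place of $\preceq$ in (C1), and without (C2).

A density in $\mathcal L(d)$ is a non-decreasing function of the entire collection of $L_p$ depths. Subject to (C3), this class contains all mixtures and normalized products of unimodal $l_p$-symmetric densities with a common $(\mu,A)$ and different exponents $p\geq1$.

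**Theorem 3 :** *If $\log n\le c(\log d)^3$, then $R_n(\mathcal L(d))\ge c$. If $\log n\ge C(\log d)^3$, then $R_n(\mathcal L(d))\le C/d$, and this bound is attained by $\hat{\mathsf d}_{\mathcal G}$ for a family $\mathcal G$ that depends only on $d$. The same bounds hold for $L_n(\mathcal L(d))$.*

So all exponents can be used together with a quasi-polynomial sample size, but not with a polynomial one. The cube of the logarithm has the same origin as in the entropy bounds of Gao, Li and Wellner (2010) for Laplace transforms.

## 3 Results for some standard families of distributions

If $f_0=\psi(N(\cdot))$, the law of $Y/N(Y)$ does not depend on $\psi$. So (C2) is a condition on $N$ alone. By Lemma 5 in the Appendix, it holds with $\Lambda=10\log d$ for every $l_p$ gauge with $p\ge1/\log d$. It also holds for every norm that is invariant under permutations and sign changes.

Condition (C3) is trivial for uniform distributions. For $f_0\propto\exp(-\|x\|_p^p)$, the variable $\|Y\|_p^p$ is gamma with variance $d/p$, so (C3) holds for $p\ge d^{-5}$. Heavy tails are allowed as well. If $\psi(r)\propto(1+r)^{-d-\nu}$ with $\nu\ge1$, then $\{1+N(Y)\}^{-1}$ has the Beta$(\nu,d)$ law. Hence
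$$(d+\nu)\,E\log\{1+N(Y)\}=(d+\nu)\sum_{j=0}^{d-1}\frac1{\nu+j}\le d(d+1)\le d^3.$$

Our results concern sample size. We do not claim that $\hat{\mathsf d}_{\mathcal G}$ can be computed efficiently. The sets used for the lower bounds need not be convex, so no lower bound is claimed for the subclass of convex contours.

## Appendix

**Lemma 1 :** (a) If $f_0$ satisfies (C3), there are level sets $G_l=\{f_0>t_l\}$ and weights $w_l>0$, $1\le l\le m$, such that $\tilde f=\sum_l w_l1_{G_l}$ satisfies $\tilde f\le f_0$ and $\int(f_0-\tilde f)\le2/d$.

(b) A monotone set $G$ of volume one contains a staircase set $G'$ with $|G\setminus G'|\le|G\cap\{x_1^*>e^d\}|+2/d$.

**Proof of Lemma 1 :** (a) Take $t_l=\exp\{\kappa-d^4+(l-1)/d\}$, $t_0=0$ and $w_l=t_l-t_{l-1}$. Then $\tilde f\le f_0$ everywhere, and $\tilde f\ge e^{-1/d}f_0$ where $|\log f_0-\kappa|<d^4$. By Markov's inequality, the remaining set has probability at most $1/d$.

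(b) Let $G^\circ$ consist of the points of $G$ with $e^{-3d^2}\le|x_i|\le e^d$ for all $i$. For $x\in G^\circ$, round each $|x_i|$ down to $\Gamma$ to get $v(x)$. Let $G'$ be the union of the sets $\{y:y\preceq v(x)\}$. Then $e^{-1/d^2}G^\circ\subset G'\subset G$, so $|G'|\ge|G^\circ|-1/d$. The part of $[-e^d,e^d]^d$ where $x_d^*<e^{-3d^2}$ has volume at most $d2^de^{-2d^2}\le1/d$. □

**Lemma 2 :** Suppose that every $f\in\mathcal F$ is within $L_1$ distance $\delta$ of a member of $\mathcal H(\mathcal G)$. Then the expected excess error of $\hat{\mathsf d}_{\mathcal G}$ over $\mathcal F$, and also $L_n(\mathcal F)$, are at most
$$C\delta+C\sqrt{d^5\{\log\#\mathcal G+d^2\log(nd)\}/n}.$$

**Proof of Lemma 2 :** Fix $n$ points. Whether $Ax+b$ lies in a given staircase set is determined by the inequalities $\pm(Ax+b)_i\le v$, $v\in\Gamma$. For the $n$ points, these are $2dn\,\#\Gamma\le10d^5n$ affine inequalities in the $d^2+d$ parameters $(A,b)$. By Sauer's lemma, they have at most $(11d^5n)^{d^2+d}$ truth patterns.

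A rule involves $2m$ indicators. Once their values at the $n$ points are fixed, the weights produce at most $(n+1)^{2m}$ labellings. So the $n$-th shatter coefficient $S$ of the sets $\{h_1>h_2\}$ satisfies
$$\log(2S)\le Cd^5\{\log\#\mathcal G+d^2\log(nd)\}.$$

The expected error of a training error minimizer exceeds the best error in its class by at most $C\sqrt{\log(2S)/n}$ (see Devroye, Györfi and Lugosi, 1996, Chapter 12). Let $\pi_1,\pi_2$ be the priors. If $\int|f_j-h_j|\le\delta$ for $j=1,2$, the rule that compares $\pi_1h_1$ with $\pi_2h_2$ has excess error at most $\delta$. This proves the first claim.

For the second claim, we may assume $\delta<1$. After normalization, every $f\in\mathcal F$ is within $2\delta$ of a density in $\mathcal H(\mathcal G)$. The minimum distance estimate over these densities has expected $L_1$ error at most three times the approximation error plus $C\sqrt{\log(2S)/n}$ (see Devroye and Lugosi, 2001, Chapters 3 and 6). □

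**Lemma 3 :** Let $t$ have the Beta$(b',b'')$ law, and put $b=b'+b''$ and $\zeta=\log\{t/(1-t)\}$. Write $\zeta=Q(\gamma)$, where $Q$ is increasing and $\gamma$ is standard normal. Let $h=1\{\gamma>z\}$, with $-\infty\le z\le\infty$, have coefficients $\hat h(j)$ in the orthonormal Hermite basis. Then
$$\sum_{j\ge1}j^{1/4}\,\hat h(j)^2\le C\sqrt b\ \mathrm{Cov}(\zeta,h).$$

**Proof of Lemma 3 :** We may assume that $z$ is finite. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\gamma,\gamma'$ be jointly standard normal with correlation $\varrho\in(0,1)$. By the identity of Plackett (1954), the derivative of $P(\gamma>z,\gamma'>z)$ in $\varrho$ is the joint density at $(z,z)$. Hence
$$\sum_j(1-\varrho^j)\hat h(j)^2=\int_\varrho^1\frac{e^{-z^2/(1+u)}}{2\pi\sqrt{1-u^2}}\,du\le\phi(z)\arccos\varrho .$$
Taking $\varrho=e^{-1/J}$ gives $\sum_{j\ge J}\hat h(j)^2\le C\phi(z)/\sqrt J$. Summing over dyadic ranges of $j$, we get
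$$\sum_j j^{1/4}\hat h(j)^2\le C\phi(z)=C\,\mathrm{Cov}(\gamma,h).$$

It remains to show that $Q'\ge1/\sigma$, where $\sigma=\sqrt b/2$. Indeed, $Q(\gamma)-\gamma/\sigma$ is then non-decreasing in $\gamma$, so its covariance with $h$ is non-negative.

The density $q$ of $\zeta$ is proportional to $e^{b'\zeta}(1+e^\zeta)^{-b}$, so $(\log q)''\ge-\sigma^2$. Fix $u$, and put $y=Q(u)$ and $w=-(\log q)'(y)/\sigma$. Then $q(y+s)\ge q(y)\exp(-w\sigma s-\sigma^2s^2/2)$. Integration over $s>0$ and over $s<0$ gives
$$1-\Phi(u)\ge\frac{q(y)}\sigma\,\frac{1-\Phi(w)}{\phi(w)},\qquad\Phi(u)\ge\frac{q(y)}\sigma\,\frac{\Phi(w)}{\phi(w)}.$$
The ratio $(1-\Phi)/\phi$ is decreasing, and $\Phi/\phi$ is increasing. Using the first inequality if $w\le u$ and the second otherwise, we obtain $q(y)\le\sigma\phi(u)$. So $Q'(u)=\phi(u)/q(y)\ge1/\sigma$. □

**Proof of Theorem 2 :** Let $G$ be monotone with $|G|=1$, and put $h=1_G$. We may assume that $\Lambda(G)<\infty$. If $x\in G$, the cube $[-x_d^*,x_d^*]^d$ lies in $G$, so $x_d^*\le1$. Writing $r=x_1^*$, we get
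$$\int_G(\log r)_+\le\Lambda(G),\qquad|G\cap\{r>e^d\}|\le\Lambda(G)/d. \tag{1}$$

*Step 1 : Coordinates.* Define the gaps $g_i=x_i^*-x_{i+1}^*$, where $x_{d+1}^*=0$. The map $x\mapsto g$ sends Lebesgue measure to $2^dd!$ times Lebesgue measure on the positive orthant. For an interval $I\subset\{1,\dots,d\}$, put $a_I=\sum_{i\in I}g_i$.

Let $I$ and $J$ be disjoint intervals. Fix the gaps outside $I\cup J$, the sum $a_I+a_J$, and the proportions of the gaps within $I$ and within $J$. Under Lebesgue measure, the conditional law of $a_I/(a_I+a_J)$ is then Beta$(\#I,\#J)$. This is the standard beta–gamma property of independent exponential gaps. It carries over because their joint density $e^{-r}$ depends only on the variables held fixed. The conditional mean of $\log(a_I/a_J)$ is $\Psi(\#I)-\Psi(\#J)$, where $\Psi$ is the digamma function.

Starting from $\{1,\dots,d\}$, split each interval $B$ with $\#B\ge2$ into its first $\lfloor\#B/2\rfloor$ elements $B'$ and the rest $B''$. Call the $d-1$ intervals that are split *nodes*. At level $q\ge0$ of this tree, there are at most $2^q$ nodes. They are disjoint, and each has size at most $2d/2^q$.

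Put $\zeta_B=\log(a_{B'}/a_{B''})$, and let $\gamma_B$ be the normal variable associated with it in Lemma 3. By repeated use of the beta–gamma property, the image of Lebesgue measure in the coordinates $(r,(\gamma_B))$ is a product. One factor is a multiple of $r^{d-1}dr$, and the other is the standard normal law on $\mathbb R^{d-1}$.

*Step 2 : A telescoping sum.* Each $\log a_I$ is integrable on $G$. For the positive part, this follows from (1). For the negative part, note that
$$|G\cap\{g_i<s\}|\le2^dd!\,s^{1/d}+|G\cap\{r>s^{-1/d}\}|,$$
which is integrable against $ds/s$ on $(0,1)$. So we can define
$$\alpha_I=\int_G\log a_I-\Psi(\#I).$$

Suppose that $I$ lies to the left of $J$. Increase $\zeta=\log(a_I/a_J)$, keeping the other variables fixed as in Step 1. For $l>\max I$, no term of $x_l^*=\sum_{i\ge l}g_i$ increases. For $l\le\max I$, we have $x_l^*=r-\sum_{i<l}g_i$, and no term of this sum decreases. So no ordered coordinate increases, and $h$ is non-decreasing in $\zeta$. By Fubini's theorem,
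$$\alpha_I-\alpha_J=\int\mathrm{Cov}(\zeta,h)\ \ge0, \tag{2}$$
where the covariance is conditional on the fixed variables and the integral is over those variables.

For $I=\{1,\dots,d-1\}$ and $J=\{d\}$, the variable $\log(x_1^*/x_d^*)=\log(1+e^\zeta)$ is increasing in $\zeta$. Its conditional mean is $\Psi(d)-\Psi(1)$, and its covariance with $h$ is non-negative. Hence
$$\Lambda(G)\ge\Psi(d)-\Psi(1)\ge1. \tag{3}$$
Every interval $I$ satisfies
$$\int_G\log x_d^*-\Psi(d)\le\alpha_I\le\int_G\log x_1^*-\Psi(1).$$
The first inequality is immediate if $d\in I$, and it follows from $\alpha_I\ge\alpha_{\{d\}}$ otherwise. By (3), all the numbers $\alpha_I$ lie in an interval of length $2\Lambda(G)$.

Now list the halves of the nodes at level $q$ from left to right. By (2), their $\alpha$ values are non-increasing. Therefore
$$\sum_{B\text{ at level }q}(\alpha_{B'}-\alpha_{B''})\le2\Lambda(G). \tag{4}$$

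*Step 3 : Truncation of the Hermite expansion.* Expand $h=\sum_{\mathbf j}h_{\mathbf j}(r)H_{\mathbf j}(\gamma)$ in orthonormal product Hermite polynomials, where $\mathbf j=(j_B)$ ranges over multi-indices. When the other coordinates are fixed, $h$ is a threshold function of $\gamma_B$. So Lemma 3, Parseval's identity and (2) give
$$\sum_{\mathbf j}j_B^{1/4}\|h_{\mathbf j}\|^2\le C\sqrt{\#B}\,(\alpha_{B'}-\alpha_{B''}). \tag{5}$$
Put $u_q=2^q/k$ and $\omega_q=\min\{u_q,u_q^{1/4}\}$. Give each multi-index the cost
$$\chi(\mathbf j)=\sum_B\omega_{q(B)}\,j_B^{1/4},$$
where $q(B)$ is the level of $B$. From (4) and (5),
$$\sum_{\mathbf j}\chi(\mathbf j)\|h_{\mathbf j}\|^2\le C\Lambda(G)\sqrt{d/k}\ \sum_q\min\{u_q^{1/2},u_q^{-1/4}\}\le C\Lambda(G)\sqrt{d/k}.$$
So the terms with $\chi(\mathbf j)>k$ have total squared norm at most $C\Lambda(G)\sqrt d/k^{3/2}$.

To count the other terms, use $e^{-y}\le Cy^{-8}$ to get $\sum_{j\ge1}\exp(-\omega j^{1/4})\le C\omega^{-8}$ for all $\omega>0$. Then
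$$\log\#\{\mathbf j:\chi(\mathbf j)\le k\}\le k+\log\sum_{\mathbf j}e^{-\chi(\mathbf j)}\le k+k\sum_qu_q\log(1+C\omega_q^{-8})\le Ck.$$
In the last sum, the terms are $u_q\log(1+Cu_q^{-8})$ for $u_q\le1$, and at most $C/u_q$ for $u_q>1$. Both kinds have bounded sums along a geometric progression of ratio 2.

*Step 4 : The radial variable.* Divide $(e^{-d},e^d]$ into $2d^3$ cells whose endpoints have ratio $e^{1/d^2}$. For fixed $\gamma$, the function $h$ is the indicator of an interval in $r$ that starts at zero. Replace this interval by the union of the cells that it contains. Up to null sets, this removes from $G$ only points of
$$\{r\le e^{-d}\},\qquad G\cap\{r>e^d\}\qquad\text{and}\qquad G\setminus e^{-1/d^2}G.$$
By (1) and (3), their total volume is at most $3\Lambda(G)/d$.

Let $\mathcal E\subset L_2(\mathbb R^d)$ be spanned by the products of a cell indicator and a polynomial $H_{\mathbf j}$ with $\chi(\mathbf j)\le k$. This space does not depend on $G$, and its dimension is at most $2d^3e^{Ck}$. The radial and Hermite projections commute, so the squared error of their composition is at most the sum of their squared errors. Since $1/d\le\sqrt d/k^{3/2}$, we obtain
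$$\mathrm{dist}(h,\mathcal E)^2\le C\Lambda(G)\sqrt d/k^{3/2}. \tag{6}$$

*Step 5 : The family.* Take a $d^{-1/2}$-net of the unit ball of $\mathcal E$ with at most $(3\sqrt d)^{\dim\mathcal E}$ points. For each net point $v$, choose a staircase set $G_v$ that minimizes $\|1_{G_v}-v\|_2$. These sets form a family $\mathcal G_k$ of the required size.

Let $v$ be a net point nearest to the projection of $h$ on $\mathcal E$, and let $G'$ be given by Lemma 1(b). Then
$$|G\triangle G_v|^{1/2}\le\|h-v\|_2+\|v-1_{G'}\|_2\le2\|h-v\|_2+|G\setminus G'|^{1/2}.$$
The result follows from (1), (3) and (6). □

The next lemma applies Assouad's method to sets with small pieces of the boundary layer removed, as is usual for convex bodies (see, e.g., Kim and Samworth, 2016). Here the pieces are chosen by a random covering in the range of a statistic.

**Lemma 4 :** Let $\ell:\mathbb R^d\to[0,\infty]$ be measurable. Suppose that the sets $G(s)=\{\ell\le s\}$ are bounded and star-shaped about the origin, and that $V(s)=|G(s)|$ is continuous on $\mathbb R$. Suppose that there is a probability measure $\nu$ with density proportional to $e^{-\ell}$, and that $\int\ell\,d\nu\le d$. Let $Z:\mathbb R^d\to\mathbb R^k$ be continuous, and let $\rho>0$ satisfy
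$$\sup_{z\in\mathbb R^k}\nu\{\|Z-z\|_1\le(k+1)\rho\}\le1/(8nd). \tag{7}$$
Then, for every $\tau\in(0,1/4]$, there are a number $s$ and a finite family of functions $W:\mathbb R^k\to[0,\tau]$ with the following properties.

(a) Each $W$ is $(\tau/\rho)$-Lipschitz for the $l_1$ norm, and $G_W=\{\ell+W(Z)\le s\}$ has volume at least $e^{-\tau}V(s)$.

(b) Let the priors be equal, class 1 be uniform on $G_W$, and class 2 be uniform on $2^{1/d}G(s)$. Every classifier has expected excess error at least $c\tau$ for some $W$. Every estimate of the class 1 density from $n$ observations has expected $L_1$ error at least $c\tau$ for some $W$.

**Proof of Lemma 4 :** Put $M=\int e^{-\ell}$. Under $\nu$, the sum of $\ell$ and an independent standard exponential variable has density $e^{-s}V(s)/M$. This density is continuous and tends to zero at infinity. Its mean is at most $d+1$, so its maximum is at least $1/\{2(d+1)\}\ge1/(3d)$.

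Let $s$ be a maximizer, and let $U$ be the uniform law on $G(s)$. On $G(s)$, we have $1/V(s)\le3d\,e^{-\ell}/M$, and hence $U\le3d\,\nu$. Also, $V(s-\tau)\le e^{-\tau}V(s)$. So there is $\tau'\in(0,\tau]$ with $V(s-\tau')=e^{-\tau}V(s)$. The layer $G(s)\setminus G(s-\tau')$ has $U$-probability at least $\tau/2$.

Take a homogeneous Poisson process on $\mathbb R^k$ with an average of one point in an $l_1$ ball of radius $(k+1)\rho$. Let $z_1,z_2,\dots$ be its finitely many points within that distance of $Z(G(s))$. Let $D_j$ be the set of points $x$ in the layer for which
$$\|Z(x)-z_j\|_1\le k\rho\quad\text{and}\quad\|Z(x)-z_i\|_1>(k+1)\rho\ \text{ for all }i\ne j.$$
These sets are disjoint. A fixed point of the layer belongs to one of them with probability $e^{-1}\{k/(k+1)\}^k\ge e^{-2}$. So we can fix a realization with $\sum_jU(D_j)\ge\tau/(2e^2)$.

For a binary vector $\xi$, define
$$W_\xi(z)=\tau'\max_j\ \xi_j\min\{1,\ (k+1-\|z-z_j\|_1/\rho)_+\},$$
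and write $G_\xi$ for the corresponding set. Then $G(s-\tau')\subset G_\xi\subset G(s)$, and (a) holds. Moreover, $D_j\subset G_\xi$ if $\xi_j=0$, and $D_j\cap G_\xi=\emptyset$ if $\xi_j=1$.

If $\xi$ and $\xi'$ differ only in position $j$, then $G_\xi$ and $G_{\xi'}$ are nested. They differ only where $\|Z-z_j\|_1\le(k+1)\rho$. By (7), the total variation distance between their uniform laws is at most $3de^\tau/(8nd)\le1/(2n)$. So the laws of the two samples are at distance at most $1/2$, both in the classification problem and in the estimation problem.

On $G(s)$, the class 2 density equals $1/\{2V(s)\}$, while the class 1 density is either zero or at least $1/V(s)$. Hence the Bayes decision on $D_j$ is determined by $\xi_j$, and a different decision costs at least $1/\{4V(s)\}$ per unit volume. For uniformly random $\xi$, any classifier differs from the Bayes rule at a given point of $D_j$ with probability at least $1/4$. Its average excess error is therefore at least $\sum_jU(D_j)/16\ge c\tau$.

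Finally, plugging a density estimate into the Bayes rule gives an excess error no larger than the $L_1$ error of that estimate. This proves the claim about density estimation. □

**Lemma 5 :** Let $Y$ have density $\psi(N(\cdot))$. If $N=\|\cdot\|_p$ with $0<p<\infty$, then $E\log(Y_1^*/Y_d^*)\le4\log d+\frac23(1+1/p)$. If $N$ is a norm invariant under permutations and sign changes, then $E\log(Y_1^*/Y_d^*)\le6\log d$.

**Proof of Lemma 5 :** Bounding maxima by sums and using Jensen's inequality, we get
$$E\log(Y_1^*/Y_d^*)\le4\log d+2\log\big(E|Y_1|^{1/2}\,E|Y_1|^{-1/2}\big).$$
The left side does not depend on $\psi$. In the first case, choose $\psi(r)\propto e^{-r^p}$ and put $u=1/p$. By Euler's product for the gamma function, the product of the two moments is $\prod_{j\ge0}\{1-u^2/(4(j+u)^2)\}^{-1}$. Its logarithm is at most $\frac13\sum_ju^2/(j+u)^2\le(1+u)/3$.

In the second case, let $Y$ be uniform on a ball of $N$, scaled so that $E|Y_1|=1$. The density of $|Y_1|$ is non-increasing and log-concave. Its hazard rate is therefore at least its value at zero, which forces that value to be at most one. So the two moments are at most $1$ and $2$, respectively. □

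**Proof of Theorem 1 :** *Upper bounds.* Take $\mathcal G=\mathcal G_k$ with $k=\max\{1,c_1\log n\}$. Here $c_1\le1$ is chosen so that $Cc_1\le1/2$ for the constant $C$ of Theorem 2. The bounds are trivial if $c_1\log n<1$ or $\Lambda\sqrt d\ge(\log n)^{3/2}$. In the remaining case, $d\le(\log n)^3$ and $\log\#\mathcal G\le Cd^4\sqrt n$.

Apply Lemma 1(a) to $f_0$, and discard any level sets of volume zero. By Theorem 2, each remaining $G_l$ can be replaced by a dilate of a member of $\mathcal G$, with total $L_1$ error at most
$$\frac{C\sqrt d}{k^{3/2}}\sum_lw_l|G_l|\Lambda(G_l)=\frac{C\sqrt d}{k^{3/2}}\int\tilde f\,\log\frac{x_1^*}{x_d^*}\le\frac{C\Lambda\sqrt d}{k^{3/2}}.$$
So Lemma 2 applies with $\delta=2/d+C\Lambda\sqrt d/k^{3/2}$, which is of the required order since $k\le d$. The second term in that lemma is at most $C(\log n)^Cn^{-1/4}\le C(\log n)^{-3/2}$.

*Lower bounds.* Put
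$$k=\min\{d,\lceil\log(nd)\rceil\},\quad b=\lfloor d/k\rfloor,\quad a=\min\{1/4,\Lambda/(6k)\},\quad\lambda_j=e^{3a(j-1)}.$$
Divide $\{1,\dots,d\}$ into consecutive intervals $I_1,\dots,I_k$, each of size at least $b$. With the gaps $g_i$ defined as before, let
$$Z_j=\lambda_j\sum_{i\in I_j}g_i,\qquad\ell=\sum_{j=1}^kZ_j.$$
The function $\ell$ is homogeneous, and $\ell\ge x_1^*$. Under $\nu$, the variables $\lambda_jg_i$, $i\in I_j$, are independent standard exponentials. So $\int\ell\,d\nu=d$, and the $Z_j$ are independent gamma variables with densities bounded by $b^{-1/2}$.

Take $\rho=\eta\sqrt b$, where $\eta=e^{-6}/4$. An $l_1$ ball of radius $(k+1)\rho$ has volume at most $(4e\rho)^k$, so the left side of (7) is at most $e^{-5k}$. Since $n\le e^d$, we have $\log(nd)\le2k$, and (7) follows. Apply Lemma 4 with $\tau=\min\{1/4,a\rho\}$.

We check that the resulting densities belong to $\mathcal M(d,\Lambda)$. Condition (C3) is trivial. For (C1), put $y_j=x^*_{\min I_j}$ and $y_{k+1}=0$, so that $Z_j=\lambda_j(y_j-y_{j+1})$. Then $\ell+W(Z)$ extends to a Lipschitz function of $y\in\mathbb R^k$. As $W$ is $a$-Lipschitz, the derivative of this function in $y_j$ is almost everywhere at least
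$$\lambda_j(1-a)-\lambda_{j-1}(1+a)\ge0,$$
where we set $\lambda_0=0$. So $G_W$ is monotone, and so is $G(s)$.

For (C2), note that
$$\log(x_1^*/x_d^*)\le3ak+\log\{\ell/(\lambda_kg_d)\}.$$
The last term is non-negative and invariant under dilations. Its mean under the uniform law on $G(s)$ therefore equals its mean under $\nu$, which is $\Psi(d)-\Psi(1)\le1+\log d$. By Lemma 4(a), the expectation in (C2) is at most $\Lambda/2+e^{1/4}(1+\log d)\le\Lambda$ for both classes.

Lemma 4(b) now gives the lower bound $c\tau\ge c\min\{1,\Lambda\sqrt d/k^{3/2}\}$. This is the required bound, because $k\le4\max\{\log n,\log d\}$ and $\Lambda\sqrt d\ge(\log d)^{3/2}$.

Finally, suppose that permutation symmetry is not required. Apply Lemma 4 with $\ell=\|x\|_1$, $k=d$, $Z_j=|x_j|$, $\rho=\eta$ and $\tau=\eta/2$. Condition (7) holds as above, and $\ell+W(Z)$ is increasing in each $|x_j|$. Condition (C2) follows from Lemmas 4(a) and 5. This gives the constant lower bound stated in Section 2.1. □

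**Proof of Theorem 3 :** *Upper bounds.* For $\|u\|_\infty=1$, put $S_u(z)=\sum_{i:u_i\ne0}|u_i|^z$. This function is analytic and bounded by $d$ on $\mathrm{Re}\,z>0$. It is at least one for real $z>0$.

Cover $[1,d^3]$ by at most $C\log d$ intervals $[q,2q]$. On each of them, Cauchy's estimate gives
$$S_u(p)=\sum_{j\ge0}s_j\Big(\frac{2p}{3q}-1\Big)^j,\qquad|s_j|\le d,\qquad\Big|\frac{2p}{3q}-1\Big|\le\frac13.$$
Round the first $\lceil C\log d\rceil$ coefficients of each expansion down to multiples of $1/(4d^2)$. The rounded values divide the set $\{\|u\|_\infty=1\}$ into at most $\exp\{C(\log d)^3\}$ cells. If $u$ and $v$ lie in the same cell, then $|S_u-S_v|\le d^{-2}$ on $[1,d^3]$. For $p\ge d^3$, both $\|u\|_p$ and $\|v\|_p$ lie in $[1,e^{1/d^2}]$. So, within a cell,
$$\big|\log\|u\|_p-\log\|v\|_p\big|\le d^{-2}\quad\text{for all }p\in[1,\infty]. \tag{8}$$

Let $G$ have volume one and be closed downwards under $\preceq_L$. Then $G$ is monotone. Put $r_G(u)=\sup\{t:tu\in G\}$. By (8), $\log r_G$ varies by at most $d^{-2}$ within a cell. Since $1\le\|u\|_p\le d$, it varies by at most $\log d$ overall. Comparison with the cube of volume one gives $1/(2d)\le r_G\le d/2$.

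Record $\lfloor d^2\log r_G\rfloor$ at one point of each cell. Each entry takes at most $Cd^3$ values. Two sets with the same record have radial functions within a factor $e^{3/d^2}$, so their symmetric difference has volume at most $6/d$. Choose one set for each record that occurs, and replace it by a staircase set using Lemma 1(b). The resulting family $\mathcal G$ approximates every such $G$ within $8/d$, and $\log\#\mathcal G\le\exp\{C(\log d)^3\}$. Lemma 1(a) and Lemma 2, with $\delta=10/d$, now give the upper bounds.

*Lower bounds.* Since $n\ge2$, we may assume that $d$ is large by taking $c$ small. Put
$$K=(\log d)/20,\qquad k=\lfloor(\log d)^2/80\rfloor,\qquad p_j=(3e^{j/K}-1)/2\quad(1\le j\le k).$$
Let $Z_j=\|x\|_{p_j}^{p_j}$. Let $\ell=k^{-1}\sum_jZ_j$ on $[-1,1]^d$, and $\ell=\infty$ elsewhere. Note that $\ell\le d$ on the cube.

We apply Lemma 4 with $\rho=k$ and $\tau=1/4$. Each $W$ is $(1/k)$-Lipschitz, so $\ell+W(Z)$ is a non-decreasing function of $\|x\|_{p_1},\dots,\|x\|_{p_k}$ and $\|x\|_\infty$. Thus both class densities belong to $\mathcal L(d)$, and it remains to verify (7).

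We use the Fourier method of Esseen (1966). Put $T=k(k+1)$. The triangular density $T(1-T|\theta|)_+$ has a non-negative characteristic function, which is at least $1/2$ on $[-T,T]$. Taking products, we obtain
$$\nu\{\|Z-z\|_\infty\le T\}\le(2T)^k\int_{\|\theta\|_\infty\le1/T}\big|E_\nu e^{i\theta'Z}\big|\,d\theta. \tag{9}$$

Under $\nu$, the $|x_i|$ are independent, with a common density that is at least $1/e$ on $[0,1]$. For $\theta$ in the range of integration, $v(t)=\sum_j\theta_jt^{p_j}$ satisfies $|v|\le1/2$ on $[0,1]$. Let $\Sigma$ be the covariance matrix of $(t^{p_1},\dots,t^{p_k})$ for $t$ uniform on $[0,1]$. Since $\cos y\le1-y^2/3$ for $|y|\le1$,
$$\big|E_\nu e^{iv(|x_1|)}\big|^2=E_\nu\cos\{v(|x_1|)-v(|x_2|)\}\le1-\frac2{3e}\,\theta'\Sigma\theta .$$
So the integrand in (9) is at most $\exp(-d\,\theta'\Sigma\theta/9)$. The right side of (9) is therefore at most $(Ck^2d^{-1/2})^k(\det\Sigma)^{-1/2}$.

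With $p_0=0$, the determinant of $\Sigma$ equals the Gram determinant of $t^{p_0},\dots,t^{p_k}$ in $L_2[0,1]$. By Cauchy's formula,
$$\det\Sigma=\prod_{j=1}^k\frac1{2p_j+1}\ \prod_{0\le i<j\le k}\Big(\frac{p_j-p_i}{p_i+p_j+1}\Big)^2 .$$
Here $2p_j+1\le3d^{1/4}$. The last ratio is at least $1/2$ for $i=0$, and it equals $\tanh\{(j-i)/(2K)\}$ for $i\ge1$. Also,
$$\sum_{l\ge1}\log\coth\frac l{2K}\le2K\int_0^\infty\log\coth u\,du=\frac{\pi^2K}4\le\frac{\log d}8 .$$
Hence $\det\Sigma\ge(12\sqrt d)^{-k}$. For large $d$, the left side of (7) is thus at most
$$(Ck^2d^{-1/4})^k\le\exp\{-c_2(\log d)^3\}$$
for an absolute constant $c_2>0$. So (7) holds when $\log n\le c(\log d)^3$ with $c$ sufficiently small, and Lemma 4 completes the proof. □
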